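# The Price of Movement in Sequential User-Centric Selection: Near-Tight Regret for Shareable Arms and User-Specific Symmetric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study user-centric selection when a play pays to move from its previous arm. There are $K$ plays, $M$ shareable arms and $T$ time slots. Each play has its own known symmetric movement costs in $[0,1]$, which need not satisfy the triangle inequality. An oblivious adversary chooses rewards in $[0,1]$ and chooses each arm's resource level from a known set. For every such system with $T\ge M$ and total maximum resource at least $2K$, we prove that the minimax regret is, up to logarithmic factors,

$$\sqrt{K(K+M)T}+\Lambda^{1/3}T^{2/3}.$$

The constant $\Lambda$ is explicit. It is a packing value of the arms left empty when $K-1$ plays fill the other arms exactly, with distances given by the cheapest relay among the plays. Hence the exponent of $T$ depends on a subset-sum condition on the resource levels, and a team with diverse costs can have a smaller exponent than a team of copies of any of its members. The upper bound meets two challenges: *(1) a play that rarely moves produces estimates of high variance; (2) relay prices do not form a metric.* We address the first by earning extra reward that cancels the variance, and the second by a hierarchy of random matchings.

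## Introduction

In the multi-play multi-armed bandit (MP-MAB) of Anantharam, Varaiya, and Walrand (1987), a decision maker pulls several distinct arms in each slot. Chen and Xie (2022) adapted it to user-centric selection by adding two features: plays can share the resource of an arm, and each play has its own movement costs.

Their movement cost is a fixed charge for a play-arm pair, and their environment is stationary. The model therefore cannot tell how much movement is needed for learning. That question arises when a play pays to leave its current arm and rewards change over time.

**Example 1** *(1)* **Ridesharing.** *A driver pays to relocate, and the cost depends on the vehicle. The fare at a location is seen only if some driver is there. (2)* **Mobile edge computing.** *A user pays to migrate a service, and the cost depends on the user's network. The quality of a server is seen only if it is in use.*

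With one play and unit costs, movement raises the regret from order $\sqrt T$ to about $T^{2/3}$ (Dekel et al. 2014). The next example, which follows from our theorems, shows that each user-centric feature can reverse this. Logarithms are ignored.

**Example 2** *(1) Four arms have two units of resource each, and every move costs 1. The minimax regret has order $\sqrt T$ with two plays, $T^{2/3}$ with three, and $\sqrt T$ with four. (2) Three arms have one unit each. Play 1 moves freely between arms 1 and 2, play 2 moves freely between arms 2 and 3, and all other moves cost 1. Regret of order $\sqrt T$ is achievable. If both plays have the costs of play 1, or both those of play 2, the order is $T^{2/3}$.*

This raises two questions. *Which property of the resources and the users determines the price of movement? Can one algorithm pay only that price in every system?* For known symmetric costs and an oblivious adversary, our contributions are:

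- We define a constant $\Lambda$ from the resource levels and the costs of all plays (Definition 1).
- We design `MovActPrf`, whose regret is $O\big((\sqrt{K(K+M)T}+\Lambda^{1/3}T^{2/3})\log^2(MKT)\big)$ in every system (Theorem 1).
- For $T\ge M$, we prove that the second term is necessary in every system, up to a logarithmic factor. The first is necessary when the total maximum resource is at least $2K$ (Theorem 2).

## Related Work

**Modeling perspective.** Chen and Xie (2022) and Wang, Xie, and Lui (2022) study shareable arms with stationary rewards and no charge for changing arms. Agrawal, Hegde, and Teneketzis (1990) study stationary MP-MAB with switching costs.

For one play and adversarial rewards, Dekel et al. (2014) proved the $T^{2/3}$ rate, and Gan (2026) determined its logarithmic factor. Koren, Livni, and Mansour (2017) characterized the regret of one play on every finite metric by a packing complexity. Ours is a characterization of the same kind for many plays, shareable arms and play-specific costs. Even for one play, it removes the triangle inequality.

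Richer feedback can restore the $\sqrt T$ rate. Shi, Lin, and Jiao (2022) showed this for a learner that holds two arms and is charged the loss of only one. Cesa-Bianchi et al. (2026) characterized the feedback graphs that permit it. In our model every play counts toward the reward, and whether a second observation is affordable depends on the resources.

**Algorithmic perspective.** The usual way to limit movement is to act in blocks (Arora, Dekel, and Tewari 2012). For one unit per arm and unit costs, Dong and Tan (2024) obtain $\widetilde O(M^{1/3}(KT)^{2/3}+KM)$ in this way.

Their Theorem 2 also asserts a lower bound $\widetilde\Omega((KM)^{1/3}T^{2/3})$. This is incompatible with our Theorem 1, for example when $M=3K$ and $T=K^5$. Their adversary perturbs the arms independently, which creates the persistent differences that our Lemma 3 turns into profit. We regard this as the likely cause of the conflict, but have not audited their proof.

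Our betting step serves a purpose similar to the loss-triggered detours of Gan (2026), which cancel correlation terms caused by blocking. Our regularizer is a relative of the log-barrier (Wei and Luo 2018). Our estimator telescopes across scales, as in chaining, with random matchings in place of the metric tree of Koren, Livni, and Mansour. Our $T^{2/3}$ lower bound uses their packing argument and the multiscale random walk of Dekel et al.

## System Model & Problem Formulation

### System Model

**Arm model.** Arm $m\in[M]$ has a known nonempty set $\mathcal D_m\subseteq[K]$ of resource levels, with maximum $d_m$. We assume $\sum_m d_m>K$, since otherwise one profile collects every reward. Before the first slot, an adversary fixes a level $D_{t,m}\in\mathcal D_m$ and a per-unit reward $r_{t,m}\in[0,1]$ for all $t$ and $m$.

**Play model.** An action profile $\boldsymbol a\in[M]^K$ has *load* $\boldsymbol n(\boldsymbol a)$, where $n_m(\boldsymbol a)$ counts the plays on arm $m$. Its reward in slot $t$ is

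$$U_t(\boldsymbol a)=\sum_m r_{t,m}\min\{n_m(\boldsymbol a),D_{t,m}\}.$$

After the slot, the decision maker sees all resource levels and the rewards $r_{t,m}$ of the occupied arms.

Play $k$ pays a known cost $c_k(m,m')=c_k(m',m)\in[0,1]$ to move between $m$ and $m'$, with $c_k(m,m)=0$. Write $C(\boldsymbol a,\boldsymbol a')=\sum_k c_k(a_k,a'_k)$. This cost replaces the fixed per-slot charge of Chen and Xie.

### The Decision Problem

A randomized algorithm that selects $\boldsymbol a_1,\dots,\boldsymbol a_T$ has regret

$$R_T=\max_{\boldsymbol a}\sum_{t=1}^TU_t(\boldsymbol a)-\mathbb E\Big[\sum_{t=1}^TU_t(\boldsymbol a_t)-\sum_{t=2}^TC(\boldsymbol a_{t-1},\boldsymbol a_t)\Big].$$

A *system* consists of the sets $\mathcal D_m$ and the costs $c_k$. Its minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $R_T$ over the adversary's choices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $L=1+\ln(MKT)$. The Technical Appendix proves all lemmas and theorems.

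## The Offline Structure

### Critical Loads and Relay Prices

Let $\mathbf 1_m$ be the $m$-th unit vector.

**Definition 1** *A vector $\boldsymbol n$ is a* critical load *if $n_m\in\mathcal D_m\cup\{0\}$ for all $m$ and $\sum_m n_m=K-1$. Arm $m$ is* empty *if $n_m=0$. The* relay price *of two distinct empty arms is*

$$p_{\boldsymbol n}(m,m')=\min\{C(\boldsymbol a,\boldsymbol a'):\ \boldsymbol n(\boldsymbol a)=\boldsymbol n+\mathbf 1_m,\ \boldsymbol n(\boldsymbol a')=\boldsymbol n+\mathbf 1_{m'}\}.$$

*Define*

$$\Lambda=\max_{\boldsymbol n,Z}\ |Z|\min_{m\ne m'\in Z}p_{\boldsymbol n}(m,m'),$$

*where $\boldsymbol n$ is a critical load and $Z$ is a set of at least two of its empty arms. If no such pair $(\boldsymbol n,Z)$ exists, set $\Lambda=0$.*

At a critical load, the adversary can tie down $K-1$ plays by making their arms valuable. Only one empty arm can then be observed at a time. The relay price is the cheapest way to shift this observation to another arm, possibly by moving several plays along a chain. Prices are at most 1, so $\Lambda\le M$.

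### Segment Representation

Cut the units $1,\dots,d_m$ of arm $m$ after each level in $\mathcal D_m$, and call the pieces *segments*. We write $e\in m$ if segment $e$ belongs to arm $m$, and $\ell_e$ for its number of units. Let $g_{t,e}=r_{t,m}$ if $e$ lies within the first $D_{t,m}$ units, and $g_{t,e}=0$ otherwise. Define

$$\mathcal P=\Big\{x:\ 0\le x\le\ell,\ \sum_ex_e=K\Big\},\qquad x(m)=\sum_{e\in m}x_e .$$

Let $\mathcal P^\downarrow\subseteq\mathcal P$ contain the points whose ratios $x_e/\ell_e$ are non-increasing along each arm. To *play* an integer point $z\in\mathcal P$ is to select a profile with $z(m)$ plays on each arm $m$.

**Lemma 1** *Playing $z$ earns at least $\langle z,g_t\rangle$ in slot $t$. Some $x^*\in\mathcal P^\downarrow$ satisfies $\sum_t\langle x^*,g_t\rangle=\max_{\boldsymbol a}\sum_tU_t(\boldsymbol a)$.*

Lemma 1 is the dominance property of Chen and Xie in the language of segments. It lets us work with linear rewards.

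We round fractional points by systematic sampling (Madow 1949). `Round`$(x)$ lays half-open intervals of lengths $x_e$ end to end, draws $\theta$ uniformly from $[0,1)$, and counts the points of $\theta+\mathbb Z$ in each interval. A group of consecutive intervals of total length $\mu$ receives $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$ points, with mean $\mu$. So the group is hit with probability $\min\{1,\mu\}$.

### Locating a Critical Load

Fix $x\in\mathcal P^\downarrow$ with $0<x<\ell$ coordinatewise. Its *slacks* and *scale* are

$$s_e=\min\{x_e,\ell_e-x_e\},\quad \sigma_m=\sum_{e\in m}s_e,\quad\sigma=\sum_m\sigma_m,\quad\lambda=\min\{1,\sigma\}.$$

Let $o_e\in\{0,\ell_e\}$ be an endpoint nearest to $x_e$, and put

$$y=o+\frac{x-o}{\lambda},\qquad w_e=\min\{y_e,2(\ell_e-y_e)\},\qquad W=\sum_ew_e .$$

Write $\tilde s=s/\lambda$ and $\tilde\sigma=\sigma/\lambda\ge1$. We call $x$ *open* if $W\ge3/2$ and *critical* otherwise.

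**Lemma 2** *The point $y$ lies in $\mathcal P^\downarrow$, has slacks $\tilde s$, and satisfies $\lambda y\le x$ and $\lambda(\ell-y)\le\ell-x$. If $x$ is critical, let $S=\{e:y_e>2\ell_e/3\}$. Then $\tilde\sigma<3/2$, $\sum_{e\notin S}y_e\ge1$, and filling the segments of $S$ gives a critical load.*

Lemma 2 separates two situations. At an open point we can spare one play as a reference for the others. At a critical point, comparisons may need movement, and their prices are controlled by $\Lambda$.

## The Online Learning Problem

We use blocks of $B$ slots, padding the last block with virtual slots of zero reward. With $\bar\Lambda=\max\{\Lambda,T^{-1/2}\}$, set

$$B=\Big\lceil L^{-2}\sqrt{\tfrac{KT}{K+M}}\Big\rceil,\quad A=7000L^2B,\quad\Gamma=\bar\Lambda^{1/3}T^{2/3},\quad P=\bar\Lambda^{2/3}T^{1/3}.$$

Fix a block and a point $x$ as above. Let $G$ be the sum of $g_t$ over the block, and define

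$$V(g,g')=\sum_es_eg_eg'_e-\frac{\langle s,g\rangle\langle s,g'\rangle}{\sigma},\qquad V(g)=V(g,g).$$

Thus $V(g)/\sigma$ is the variance of $g_e$ when $e$ is drawn from $s/\sigma$.

### Earning from Persistent Differences

The procedure `Bet` acts as follows.

1. Draw a uniform slot $\tau$ of the block. Independently draw $u=$ `Round`$(y)$, with the segments having $y_e<1/2$ placed first. Hold $u$ through slot $\tau$.
2. Compute
$$f_e=\frac{\tilde s_e\,g_{\tau,e}\,\mathbb I\{u_e\ge1\}}{\min\{1,y_e\}},\qquad y'=y+\frac13\Big(f-\frac{\tilde s}{\tilde\sigma}\sum_ef_e\Big).$$
3. Hold `Round`$(y')$ for the rest of the block.

**Lemma 3** *We always have $y'\in\mathcal P$. The expected reward of `Bet` is at least*
$$\langle y,G\rangle+\frac{V(G)}{6\lambda B}-\frac{K}{6\lambda}.$$

Lemma 3 shows that one relocation earns a bonus that is quadratic in the differences between segments. We next build an estimator whose variance this bonus pays for.

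### Parameter Estimation

The procedure `Measure` is run with probability $\lambda/4$ and returns a vector $\widehat G$. When it is not run, $\widehat G=0$.

**Open points.** Draw three independent objects:

- a reference segment $e^*$ from $w/W$;
- $u=$ `Round`$(y-w/W)$, with the segments of each arm consecutive;
- $u'=$ `Round`$(y)$.

The vector $u$ places $K-1$ plays. Put the last play on $e^*$ if $u_{e^*}<\ell_{e^*}$, and otherwise on the first $e$ with $u_e<u'_e$. In both cases the arm of $e^*$ is occupied. Hold this point for the block. For $e\in m$, return

$$\widehat G_e=\frac{4\,\mathbb I\{u(m)\ge1\}}{\lambda\pi_m}(G_e-G_{e^*}),\qquad\pi_m=\mathbb P[u(m)\ge1].\tag{1}$$

**Critical points.** Let $S$ and its critical load $\boldsymbol n$ come from Lemma 2. Put $q_m=\sigma_m/\sigma$ and $J=\lceil\log_2M\rceil$. Extend $p_{\boldsymbol n}$ by zero to pairs that are not two distinct empty arms.

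For $j=0,\dots,J$, define a Markov kernel $Q_j$ on the arms. From arm $v$, draw $2^{j+1}-1$ further arms independently from $q$, and list all $2^{j+1}$ entries in uniformly random order. Match the entries by repeatedly removing a cheapest pair, breaking ties by position. Move to the partner of the entry $v$.

**Lemma 4** *Each $Q_j$ is reversible with respect to $q$ and satisfies $Q_j(v,v')\le2^{j+1}q_{v'}$. Also $Q_0(v,\cdot)=q$. If $v\sim q$ and $v'\sim Q_j(v,\cdot)$, then $\mathbb E\,p_{\boldsymbol n}(v,v')\le\Lambda L2^{-j}$.*

Lemma 4 supplies comparisons at every scale without a triangle inequality. Both ends of a comparison have law $q$, so no arm is overused.

To *visit* arm $m$ is to fill $S$ and put the last play on a segment drawn with probability proportional to $y_e$. The draw is among the segments of $m$ if $m$ is empty, and among all segments outside $S$ otherwise. A visit to $m$ always observes $m$. For a vector $Y$ on segments, write $\bar Y_m=\sum_{e\in m}s_eY_e/\sigma_m$. `Measure` now acts as follows.

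1. Draw $j$ uniformly from $\{0,\dots,J\}$, then $v\sim q$ and $v'\sim Q_j(v,\cdot)$.
2. Suppose $v$ and $v'$ are distinct and empty. Cut the block into pieces of $\lceil P2^{-j}\rceil$ slots, the last possibly shorter. In each piece, visit $v$ or $v'$ by a fresh fair coin, using two fixed profiles that attain $p_{\boldsymbol n}(v,v')$. For each segment $e$ of these two arms, let $Y_e$ be twice the sum of $g_{t,e}$ over the slots in which its arm is visited.
3. Otherwise, at least one of the two visits observes both arms. Designate one such visit, and choose between the two visits by a single fair coin for the whole block. On both arms, set $Y_e=2G_e$ if the designated visit is chosen, and $Y_e=0$ if not.
4. Simulate $M$ independent chains from $v$, each applying $Q_{j+1},\dots,Q_J$ in this order. Let $\varphi$ be the empirical distribution of their endpoints. For $j=J$, this is the point mass at $v$.
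5. Put $\Delta_e=Y_e-\bar Y_{v'}$ if $j=J$ and $e\in v$, and $\Delta_e=\bar Y_v-\bar Y_{v'}$ otherwise. For $e\in m$, return
$$\widehat G_e=\frac{4(J+1)\varphi_m\Delta_e}{\lambda q_m}.\tag{2}$$

Define $\kappa_m=A+A/\sigma_m+\Gamma/\sigma$.

**Lemma 5** *At open and critical points alike:*

*(a) Given that `Measure` is run, the point it plays has the same mean $\bar z$ in every slot, with $\bar z\le3y$ and $\ell-\bar z\le3(\ell-y)$. Its expected movement cost inside the block is at most $B\Lambda L/P$.*

*(b) The vector $\mathbb E\widehat G-G$ has equal coordinates, and $|\widehat G_e|\le\kappa_m$ for $e\in m$.*

*(c) We have*
$$\mathbb E\sum_m\sum_{e\in m}\frac{s_e\widehat G_e^2}{\kappa_m}\le\frac{V(G)}{24B}+1+\frac{720L^2BP}{\Gamma}.$$

The first term in (c) equals the bonus from running `Bet` with probability $\lambda/4$. The last term is the noise from alternating between arms.

### Online Learning Algorithm

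Let $x^{\mathrm u}=K\ell/\sum_md_m$ and $\mathcal X=(1-1/T)\mathcal P^\downarrow+x^{\mathrm u}/T$. Define the entropies

$$H_e=x_e\ln\frac{\ell_e}{x_e}+(\ell_e-x_e)\ln\frac{\ell_e}{\ell_e-x_e},\qquad H_m=\sum_{e\in m}H_e,\qquad H=\sum_mH_m,$$

and the convex regularizer

$$\psi=-AH-AL\sum_m\ln H_m-\Gamma L\ln H.$$

Its last term slows learning where the total slack is small, as it is at critical points.

**Algorithm 1: `MovActPrf`**

For blocks $i=1,2,\dots$:

1. Compute $x^i\in\arg\max_{x\in\mathcal X}\ \langle x,\sum_{i'<i}\widehat G^{i'}\rangle-\psi(x)$.
2. Compute $\lambda$, $y$ and $\bar z$ from $x^i$, and set $\widehat G^i=0$.
3. Run exactly one of the following.
   - With probability $\lambda/4$, run `Bet`.
   - With probability $\lambda/4$, run `Measure` and store its output in $\widehat G^i$.
   - Otherwise hold `Round`$(x^\circ)$, where $x^\circ=\big(x^i-\frac\lambda4(y+\bar z)\big)/(1-\frac\lambda2)$.

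**Lemma 6** *Let $s^i$ and $\kappa^i$ be computed at $x^i$. For every $x\in\mathcal X$,*
$$\sum_i\langle x-x^i,\widehat G^i\rangle\le AL^2(K+3M)+3\Gamma L^2+\sum_i\sum_m\sum_{e\in m}\frac{s^i_e(\widehat G^i_e)^2}{\kappa^i_m}.$$

Lemma 6 reduces the regret to the quantity bounded in Lemma 5(c). Together with Lemma 3, it gives our upper bound.

**Theorem 1** *In every system, for every $T$ and every oblivious adversary, `MovActPrf` has*
$$R_T=O\Big(L^2\big(\sqrt{K(K+M)T}+\Lambda^{1/3}T^{2/3}\big)\Big).$$

The algorithm needs $\Lambda$ and access to the relay prices with their minimizing profiles. We do not claim that these can be computed efficiently in general. Given them, each block requires one convex program in at most $MK$ variables and polynomially many other steps.

### Regret Lower Bounds

**Theorem 2** *Let $T\ge M$ and $h=\lfloor\log_2T\rfloor+1$.*

*(a) Every system has $R_T^*\ge\Lambda^{1/3}(T/h)^{2/3}/800$.*

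*(b) Every system with $\sum_md_m\ge2K$ has $R_T^*=\Omega(\sqrt{K(K+M)T})$.*

Theorems 1 and 2 together give the characterization.

**Corollary 1** *If $T\ge M$ and $\sum_md_m\ge2K$, then*
$$R_T^*=\widetilde\Theta\big(\sqrt{K(K+M)T}+\Lambda^{1/3}T^{2/3}\big).$$

Part (b) also holds when all moves are free. So under these conditions, a system with $\Lambda=0$ loses only logarithmic factors to movement.

## Case Studies

We evaluate $\Lambda$ exactly in several families. No simulation is involved.

**Impact of sharing.** Let $\mathcal D_m=\{D\}$ for all $m$, let every move cost 1, and suppose $MD\ge2K$. A critical load exists exactly when $D$ divides $K-1$. In that case $\Lambda=M-(K-1)/D>M/2$, and otherwise $\Lambda=0$. The exponent of $T$ is therefore $2/3$ when $K\equiv1\pmod D$ and $1/2$ for every other $K$. This gives Example 2(1). More generally, if $K$ and all resource levels share a divisor greater than 1, then $\Lambda=0$ whatever the movement costs.

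**Impact of the cheapest user.** Let $c_k=\alpha_k\,\mathrm{dist}$ for a common metric $\mathrm{dist}$. Any set of moves that turns $\boldsymbol n+\mathbf 1_m$ into $\boldsymbol n+\mathbf 1_{m'}$ contains a path from $m$ to $m'$. Hence $p_{\boldsymbol n}(m,m')=(\min_k\alpha_k)\,\mathrm{dist}(m,m')$, attained by moving only the cheapest play. The weights of the other plays do not affect $\Lambda$. One play that moves for free gives the whole team regret $\widetilde O(\sqrt{K(K+M)T})$.

**Impact of diversity.** In Example 2(2), the pairs $\{1,2\}$ and $\{2,3\}$ have price zero by a direct move. The pair $\{1,3\}$ has price zero by the relay between profiles $(1,2)$ and $(2,3)$. So $\Lambda=0$, although neither play moves freely between arms 1 and 3. If the two plays have the same costs, this pair has price 1 and $\Lambda=2$.

## Conclusion

For known symmetric user-specific costs and an oblivious adversary, we determined the minimax regret up to logarithmic factors whenever $T\ge M$ and the total maximum resource is at least $2K$. Movement is expensive only when the resources can tie down all plays but one. Its price is then set by the cheapest relays among the empty arms. Asymmetric costs, additional fixed play-arm charges and the exact logarithmic factors remain open.

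## Technical Appendix

### Proof of Lemma 1

The segments within the first $D_{t,m}$ units of arm $m$ hold at most $\min\{z(m),D_{t,m}\}$ plays. Equality holds when the segments are filled in order.

Since $\sum_md_m>K$, a play on an arm with load above $d_m$ can be moved to an arm below its maximum without lowering any reward. So some best fixed profile has $n_m\le d_m$ for all $m$. Filling its segments in order gives $x^*$. ∎

### Proof of Lemma 2

If $\sigma\ge1$, then $y=x$ and the first claims are immediate. Suppose $\sigma<1$. The integer $\sum_eo_e$ is within $\sigma$ of $K$, so it equals $K$. The deviations $x_e-o_e$ then sum to zero and have total absolute value $\sigma$, so each is at most $\sigma/2$ in absolute value.

Hence $|y_e-o_e|\le1/2\le\ell_e/2$, so $y\in\mathcal P$ and $y$ has slacks $\tilde s$. Rescaling preserves the order of the ratios $x_e/\ell_e$ on each side of $1/2$ and moves none across $1/2$. Thus $y\in\mathcal P^\downarrow$. The two inequalities follow from $x=\lambda y+(1-\lambda)o$.

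Now let $W<3/2$. Since $\tilde s\le w$, we have $\tilde\sigma<3/2$. Put $\delta=\sum_{e\in S}(\ell_e-y_e)$, and let $b=K-\sum_{e\in S}\ell_e$, an integer. Then

$$\sum_{e\notin S}y_e=b+\delta\ge0,\qquad W=b+3\delta<3/2.$$

These give $\delta<3/4$ and $b\in\{0,1\}$. If $b=0$, then $\delta<1/2$ and $\tilde\sigma\le2\delta<1$, a contradiction. So $b=1$.

Finally, $y\in\mathcal P^\downarrow$ implies that $S$ consists of an initial run of segments of each arm. Its load on arm $m$ is therefore in $\mathcal D_m\cup\{0\}$. ∎

### Proof of Lemma 3

If $y_e<1/2$, then $\tilde s_e=y_e$ and $f_e\le\mathbb I\{u_e\ge1\}$. Otherwise $f_e\le2\tilde s_e$. In both cases $0\le f_e\le2(\ell_e-y_e)$.

The segments with $y_e<1/2$ are consecutive, so the number of them that are hit is at most their total mass plus one. Hence $\sum_ef_e\le2\tilde\sigma+1\le3\tilde\sigma$. It follows that $0\le y-\tilde s\le y'\le\ell$. Also $\sum_ey'_e=K$, so $y'\in\mathcal P$.

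Since $\mathbb E[f_e\mid\tau]=\tilde s_eg_{\tau,e}$, we have $\mathbb E[\langle y'-y,g_t\rangle\mid\tau]=V(g_\tau,g_t)/(3\lambda)$. By Lemma 1, the expected reward is at least

$$\langle y,G\rangle+\frac1{3\lambda B}\sum_{\tau<t}V(g_\tau,g_t)=\langle y,G\rangle+\frac{V(G)-\sum_tV(g_t)}{6\lambda B}.$$

Finally, $V(g_t)\le\sigma\le K$. ∎

### Proof of Lemma 4

If $v\sim q$, the list is IID and the position of $v$ is uniform and independent of it. So $(v,v')$ is a uniformly chosen matched pair in a uniform orientation. Its law is symmetric, which proves reversibility.

The partner is one of the further draws. This gives $Q_j(v,v')\le2^{j+1}q_{v'}$ and $Q_0(v,\cdot)=q$.

Among any $2i$ entries, some pair has price at most $\Lambda/(2i)$. Indeed, a repeated or non-empty arm gives a pair of price zero, and otherwise Definition 1 applies. The $2^j$ matched pairs thus have total price at most

$$\sum_{i=1}^{2^j}\frac\Lambda{2i}\le\frac\Lambda2\big(1+\ln(2M)\big)\le\Lambda L.\qquad∎$$

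### Proof of Lemma 5

**Open points.** We have $y-w/W\ge y/3$, because $w\le y$ and $W\ge3/2$. The last play goes to $e$ with probability at most $w_e/W+y_e$. Therefore

$$\bar z\le2y,\qquad\ell-\bar z\le\ell-y+w/W\le3(\ell-y).$$

There is no movement inside the block, so (a) holds.

By independence, (1) gives $\mathbb E\widehat G_e=G_e-\mathbb EG_{e^*}$. Since $y(m)\ge\sigma_m/\lambda$,

$$\lambda\pi_m\ge\tfrac13\min\{\lambda,\sigma_m\}=\tfrac13\min\{1,\sigma_m\}.$$

Thus $\lambda\pi_m\kappa_m\ge A/3$ and $|\widehat G_e|\le12B\kappa_m/A\le\kappa_m$. This proves (b).

From $\tilde s\le w\le2\tilde s$ we get $w_e/W\le2s_e/\sigma$. The expectation in (c) is therefore at most

$$\frac{12}A\sum_es_e\,\mathbb E(G_e-G_{e^*})^2\le\frac{24}{A\sigma}\sum_{e,e'}s_es_{e'}(G_e-G_{e'})^2=\frac{48V(G)}A\le\frac{V(G)}{24B}.$$

**Critical points, part (a).** In each slot, the visited arm has law $q$. This determines $\bar z$ without reference to the kernels.

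For $e\in S$, we have $\bar z_e=\ell_e\le3y_e/2$. Let $e\notin S$ belong to arm $m$. If $m$ is empty, visits to $m$ contribute $q_my_e/y(m)\le y_e$ to $\bar z_e$, since $q_m\le\sigma_m/\lambda\le y(m)$. Visits to non-empty arms contribute at most $y_e$ by Lemma 2. So $\bar z_e\le2y_e$, and $\ell_e-\bar z_e\le\ell_e\le3(\ell_e-y_e)$.

At level $j$, there are at most $B2^j/P$ boundaries between pieces. By Lemma 4, the expected movement cost is at most $B\Lambda L/P$.

**Part (b).** Given $(j,v,v')$, the vectors $Y$ and $\varphi$ are independent, and $Y_e$ has mean $G_e$ on the arms $v$ and $v'$. Put $\Pi_j=Q_J\cdots Q_{j+1}$, with $\Pi_J=I$. Reversibility gives $q_v\,\mathbb E[\varphi_m\mid j,v]=q_m\Pi_j(m,v)$. For $e\in m$ we obtain

$$\frac{\mathbb E[\varphi_m\Delta_e\mid j]}{q_m}=\big(\Pi_j(I-Q_j)\bar G\big)_m+\mathbb I\{j=J\}(G_e-\bar G_m).$$

Now $\Pi_j(I-Q_j)=\Pi_j-\Pi_{j-1}$. Since $Q_0(v,\cdot)=q$, every coordinate of $\Pi_{-1}\bar G$ equals $\beta=\langle s,G\rangle/\sigma$. Summing over $j$ and using (2) gives $\mathbb E\widehat G_e=G_e-\beta$.

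We have $\lambda q_m=\sigma_m/\tilde\sigma$, $\tilde\sigma<3/2$ and $J+1\le2L$. Hence

$$|\widehat G_e|\le12L\varphi_m|\Delta_e|/\sigma_m.\tag{3}$$

As $|\Delta_e|\le2B$, this is at most $A/\sigma_m\le\kappa_m$.

**Part (c).** Let $\delta_e=\mathbb E[\Delta_e\mid j,v,v']$. In step 2, $\Delta_e-\delta_e$ is a sum of independent centered terms, one per piece, each bounded by twice the length of its piece. In step 3, $\Delta_e$ is $2\delta_e$ or $0$ with equal probability. In both cases,

$$\mathbb E[\Delta_e^2\mid j,v,v']\le2\delta_e^2+4B+4BP2^{-j}.\tag{4}$$

Put $\eta=(\bar G_v-\bar G_{v'})^2$ if $j<J$, and $\eta=\sum_{e\in v}s_e(G_e-\bar G_{v'})^2/\sigma_v$ if $j=J$. Then $\sum_{e\in m}s_e\delta_e^2=\sigma_m\eta$ whenever $\varphi_m>0$.

Both $v$ and $v'$ have law $q$. Draw $e\in v$ in proportion to $s_e$. By Jensen's inequality, each of $G_e$, $\bar G_v$ and $\bar G_{v'}$ has mean squared distance at most $V(G)/\sigma$ from $\beta$. So

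$$\mathbb E\eta\le4V(G)/\sigma.\tag{5}$$

Next we claim that

$$\mathbb E\Big[\sum_m\varphi_m^2/q_m\ \Big|\ j\Big]\le5\cdot2^j.\tag{6}$$

For $j=J$, the left side is $M\le2^J$. For $j<J$, let $\mu=\mathbb E[\varphi\mid j,v]$. The first step of the chain has law at most $2^{j+2}q$, and later steps preserve $q$, so $\mu\le2^{j+2}q$. Moreover $\mathbb E[\varphi_m^2\mid j,v]\le\mu_m^2+\mu_m/M$ and $\mathbb E[\mu\mid j]=q$. The left side of (6) is thus at most $2^{j+2}+1$.

Now use (3), (4), $\sum_m\varphi_m^2\le1$ and $\sigma_m\kappa_m\ge\max\{A,\Gamma q_m\}$. Including the probability $\lambda/4$ of running `Measure`, the expectation in (c) is at most

$$36\lambda L^2\,\mathbb E\Big[\frac{2\eta+4B}A+\frac{4BP2^{-j}}\Gamma\sum_m\frac{\varphi_m^2}{q_m}\Big].$$

By (5), (6) and $\lambda=\min\{1,\sigma\}$, this is at most

$$\frac{288L^2V(G)}A+\frac{144L^2B}A+\frac{720L^2BP}\Gamma.$$

Substituting $A=7000L^2B$ proves (c). ∎

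### Proof of Lemma 6

**Range.** On $\mathcal X$ we have $s_e\ge\ell_e/(MKT)$. The elementary bounds on binary entropy give

$$s_e\le H_e\le s_e\big(1+\ln(\ell_e/s_e)\big)\le Ls_e .$$

So $H_m\le L\sigma_m$ and $H\le L\sigma$. All of $H_m$ and $H$ lie in $[1/(MKT),LK]$, so each of their logarithms varies by at most $3L$. Hence

$$\max_{\mathcal X}\psi-\min_{\mathcal X}\psi\le AL^2(K+3M)+3\Gamma L^2.$$

**Decomposition.** This step is standard (Lattimore and Szepesvári 2020, Chapter 28). Write $\mathcal B_\psi$ for the Bregman divergence of $\psi$, and $\Phi_i$ for the objective that $x^i$ maximizes. First-order optimality gives $\Phi_i(x^{i+1})\le\Phi_i(x^i)-\mathcal B_\psi(x^{i+1},x^i)$. Adding $\langle x^{i+1},\widehat G^i\rangle$ and summing over $i$ yields

$$\sum_i\langle x-x^i,\widehat G^i\rangle\le\psi(x)-\psi(x^1)+\sum_i\Big(\langle x^{i+1}-x^i,\widehat G^i\rangle-\mathcal B_\psi(x^{i+1},x^i)\Big).$$

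**Stability.** For positive concave $f$, the inequality $\ln u\le u-1$ gives $\mathcal B_{-\ln f}(x',x)\ge\mathcal B_{-f}(x',x)/f(x)$. Let $\zeta(a,b)=a\ln(a/b)-a+b\ge0$. Using $H_m\le L\sigma_m$ and $H\le L\sigma$, we get

$$\mathcal B_\psi(x',x)\ge\sum_m\kappa_m\sum_{e\in m}\big(\zeta(x'_e,x_e)+\zeta(\ell_e-x'_e,\ell_e-x_e)\big).$$

For each $e$, keep only a term whose second argument is $s_e$. For $|\gamma|\le\kappa$,

$$\sup_{a>0}\{\gamma(a-s)-\kappa\zeta(a,s)\}=\kappa s\big(\exp(\gamma/\kappa)-1-\gamma/\kappa\big)\le s\gamma^2/\kappa.$$

Lemma 5(b) allows $\gamma=\pm\widehat G^i_e$, which completes the proof. ∎

### Proof of Theorem 1

If $\sqrt{KT/(K+M)}<L^2$, the trivial bound $R_T\le2KT$ suffices. Otherwise $B$ is within a factor 2 of $L^{-2}\sqrt{KT/(K+M)}$, and there are at most $2T/B$ blocks.

Lemmas 2 and 5(a) give $\frac\lambda4(y+\bar z)\le x^i$ and $\frac\lambda4(2\ell-y-\bar z)\le\ell-x^i$. So $x^\circ\in\mathcal P$, and the algorithm is well defined.

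Condition on the history before block $i$. The block total $G^i$ is fixed because the adversary is oblivious. By Lemmas 1 and 3 and the choice of $x^\circ$, the expected reward of the block is at least

$$\langle x^i,G^i\rangle+\frac{V(G^i)}{24B}-\frac K{24}.$$

The expected movement cost is at most $2K+B\Lambda L/P$. Here $2K$ covers the start of the block and the relocation in `Bet`.

Replacing $x^*$ by $x=(1-1/T)x^*+x^{\mathrm u}/T\in\mathcal X$ loses at most $K$ in total. The coordinates of $x-x^i$ sum to zero, so Lemma 5(b) gives $\mathbb E\langle x-x^i,\widehat G^i\rangle=\mathbb E\langle x-x^i,G^i\rangle$.

Apply Lemmas 6 and 5(c). The terms $V(G^i)/(24B)$ cancel, leaving

$$R_T\le K+AL^2(K+3M)+3\Gamma L^2+\frac{8KT}B+\frac{1440L^2TP}\Gamma+\frac{2LT\Lambda}P.$$

We have $TP/\Gamma=T\bar\Lambda/P=\Gamma\le\Lambda^{1/3}T^{2/3}+\sqrt T$. The remaining terms are $O(L^2\sqrt{K(K+M)T})$ by the choice of $A$ and $B$. ∎

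### Proof of Theorem 2(a)

Assume $\Lambda>0$, and let $(\boldsymbol n,Z)$ attain it. Put $\nu=|Z|$ and $p=\Lambda/\nu\le1$. Set

$$\varepsilon=\frac1{200}\Big(\frac\Lambda{h^2T}\Big)^{1/3}\le\frac1{200}.$$

Suppose some algorithm has worst-case regret $R<\varepsilon T/4$. We derive a contradiction.

**The adversaries.** Let $\rho(t)$ be $t$ with its lowest nonzero binary digit cleared. Put $X_0=0$ and $X_t=X_{\rho(t)}+\xi_t$, where the $\xi_t$ are independent $N(0,1/(512h))$ variables. This is the walk of Dekel et al. (2014), and we use two of its properties.

- Each $X_t$ sums at most $h$ increments. By Chebyshev's inequality, $\mathbb P[|X_t|>1/8]\le1/8$.
- Each slot lies in at most $h$ of the intervals $(\rho(t),t]$, because intervals of equal length are disjoint.

Arms with $n_m>0$ always have level $n_m$ and reward 1. Empty arms have level $d_m$, and those outside $Z$ have reward 0.

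Under adversary $\chi\in Z$, the rewards of the arms $m\in Z$ are independent Bernoulli variables given the walk. Their means $\theta_{t,m}$ equal $1/2+X_t+\varepsilon\mathbb I\{m=\chi\}$, clipped to $[1/4,3/4]$. Adversary $0$ omits the $\varepsilon$ term. We compare the algorithm with the load $\boldsymbol n+\mathbf 1_\chi$, taking any $\chi\in Z$ under adversary $0$.

**The cost of leaving the critical load.** Call a slot *regular on $m$* if its load is $\boldsymbol n+\mathbf 1_m$ with $m\in Z$. Call it *irregular* if it is regular on no arm. Let $O_t$ be the set of occupied arms of $Z$. Let $b\ge1$ count the plays that receive no unit from the arms with $n_m>0$, so that $|O_t|\le b$.

Consider an irregular slot. If $b=1$, then $O_t$ is empty and the mean loss is $\theta_{t,\chi}\ge1/4$. If $b\ge2$, the mean loss is at least $(b-1)(1-\theta_{t,\chi})\ge(b-1)/4$. In both cases it is at least $(1+|O_t|)/12$. Regular slots have nonnegative mean loss.

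Let $F$ be the total movement cost plus the sum of $(1+|O_t|)/12$ over irregular slots. Adversary $0$ shows that $\mathbb E_0F\le R$.

**Information.** Let $I_t^\chi$ indicate that slot $t$ is regular on $\chi$, with $I_0^\chi=0$. Add to the transcript the value $X'_t=X_t+\varepsilon I_t^\chi$ under adversary $\chi$, and $X'_t=X_t$ under adversary $0$.

Given the past and the current profile, $X'_t$ is Gaussian with variance $1/(512h)$. Its mean is $X'_{\rho(t)}+\varepsilon(I_t^\chi-I^\chi_{\rho(t)})$ under $\chi$, and $X'_{\rho(t)}$ under $0$.

Given also $X'_t$, the observed rewards have the same law under both adversaries, unless $t$ is irregular and $\chi\in O_t$. In that case their divergence is at most $6\varepsilon^2$. By the chain rule, the divergence $\mathrm{KL}_\chi$ of the transcript law under $0$ from that under $\chi$ satisfies

$$\mathrm{KL}_\chi\le256h\varepsilon^2\,\mathbb E_0\#\{t:I^\chi_t\ne I^\chi_{\rho(t)}\}+6\varepsilon^2\,\mathbb E_0\#\{t\text{ irregular}:\chi\in O_t\}.$$

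The first count is at most $h$ times the number of changes in the sequence $I^\chi$. Summed over $\chi$, these changes number at most $1+24F/p$. Indeed, the first slot causes at most one, each irregular slot causes at most two, and a direct move between regular slots on different arms causes two and costs at least $p$.

The second counts sum to at most $12F$. Using $\mathbb E_0F<\varepsilon T/4$, $\Lambda\le\nu$ and $h\le T$, we obtain

$$\frac1\nu\sum_\chi\mathrm{KL}_\chi\le\frac{256h^2\varepsilon^2}\nu+\frac{1554h^2\varepsilon^3T}\Lambda\le\frac{256}{200^2}+\frac{1554}{200^3}<\frac1{32}.$$

**The contradiction.** Let $N_\chi=\sum_tI^\chi_t$. By Pinsker's and Jensen's inequalities,

$$\frac1\nu\sum_\chi\mathbb E_\chi N_\chi\le\frac T\nu+\frac T8\le\frac{5T}8.$$

Under adversary $\chi$, every slot with $I_t^\chi=0$ and $|X_t|\le1/8$ has mean loss at least $\varepsilon$. Hence $R\ge\varepsilon(T-5T/8-T/8)=\varepsilon T/4$, a contradiction. ∎

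### Proof of Theorem 2(b)

Fix $D_{t,m}=d_m$, and ignore the movement costs. It suffices to prove $\Omega(K\sqrt T)$ in general and $\Omega(\sqrt{KMT})$ when $M\ge16K$.

**The bound $\Omega(K\sqrt T)$.** List all units arm by arm. Let $\boldsymbol n$ use the first $K$ units and $\boldsymbol n'$ the last $K$. These sets of units are disjoint, and at most one arm meets both. As $d_m\le K$, we get $\sum_m\min\{n_m,n'_m\}\le K/2$. So $E=\{m:n_m>n'_m\}$ satisfies $\sum_{m\in E}(n_m-n'_m)\ge K/2$.

Give the arms in $E$ the reward $(1+\xi_t)/2$, where the $\xi_t$ are independent uniform signs. Give the other arms reward $1/2$. Any algorithm earns at most $KT/2$ in expectation. The better of $\boldsymbol n$ and $\boldsymbol n'$ earns, in expectation, at least

$$\frac{KT}2+\frac K8\,\mathbb E\Big|\sum_t\xi_t\Big|\ge\frac{KT}2+\frac K8\sqrt{T/3}.$$

**The bound $\Omega(\sqrt{KMT})$.** Let $M\ge16K$ and $\varepsilon=\frac1{16}\sqrt{M/(KT)}\le\frac1{16}$. Declare each arm $m$ good independently with probability $K/(Md_m)\le1/2$, and bad otherwise. Rewards are independent Bernoulli variables with mean $1/2+\varepsilon$ on good arms and $1/2$ on bad arms.

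The total resource $X$ of the good arms has $\mathbb EX=K$ and $\mathbb EX^2\le2K^2$. Therefore

$$\mathbb E\min\{X,K\}\ge\mathbb E\big[X-X^2/(4K)\big]\ge K/2 .$$

So the best fixed profile earns at least $KT/2+\varepsilon KT/2$ in expectation.

Let $N_m$ count the slots in which arm $m$ is occupied. In expectation, the algorithm earns at most

$$\frac{KT}2+\frac{\varepsilon K}M\sum_m\mathbb E[N_m\mid m\text{ good}].$$

Put $\bar N_m=\mathbb E[N_m\mid m\text{ bad}]$. Then $\sum_m\bar N_m\le2\sum_m\mathbb EN_m\le2KT$.

Include the labels of the other arms in the transcript. The divergence of its law when $m$ is bad from its law when $m$ is good is at most $4\varepsilon^2\bar N_m$. By Pinsker's inequality and Cauchy–Schwarz,

$$\sum_m\mathbb E[N_m\mid m\text{ good}]\le2KT+2\varepsilon T\sqrt{MKT}\le MT/4.$$

The regret is thus at least $\varepsilon KT/4=\sqrt{KMT}/64$. ∎
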